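\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dM}{d_{\mathcal{M}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\VecT}[2]{\mathcal{T}_{#1\hookleftarrow #2}}
\newcommand{\ParT}[2]{\mathcal{P}_{#1\hookleftarrow #2}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\midp}{\operatorname{mid}}

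\title{The optimal shift for cutting planes on Hadamard manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riemannian bundle methods pull a geodesically convex function back to a tangent space through a retraction, and lower each transported cut until it is valid. We determine how small this shift can be when the retraction and the transporter may be designed freely. For $G$-Lipschitz objectives, sectional curvature in $[-K,0]$, and proximal parameter $\rho\ge 2G\sqrt K$, the best dimension-free shift for the proximal subproblem is $\Theta(K^2G^6/\rho^5)$. The exponential map and parallel transport attain it. In each dimension $n$, a different retraction makes the subproblem convex and removes the shift, but we prove that this forces $\rho$ to grow polynomially with $n$. In particular, sectional curvature bounds do not yield coordinates whose Christoffel symbols are bounded independently of the dimension.
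\end{abstract}

\section{Introduction}
Let $\cM$ be a Hadamard manifold with sectional curvature in $[-K,0]$, and let $f\colon\cM\to\RR$ be $G$-Lipschitz and geodesically convex ($g$-convex). At a center $x\in\cM$, a proximal method equipped with a retraction $R_x$ faces the subproblem
\begin{equation}\label{eq:prox}
\min_{v\in T_x\cM}\ F(v):=f(R_x(v))+\frac{\rho}{2}\norm{v}^2 .
\end{equation}
The relevant steps have length at most about $2G/\rho$. In Euclidean space $F$ is convex, and each subgradient supplies an affine minorant that touches it. Bundle methods are assembled from these cuts.

On a manifold, a subgradient found at $R_x(u)$ must first be moved to $T_x\cM$ by a transporter, and the resulting cut can overshoot the function. D\'iaz, Grimmer, and McPherson \cite{DGM} repair this on a ball of radius $\alpha$ by lowering the cut by
\begin{equation}\label{eq:DGM}
(2\sqrt K+C_R+2C_T)\,G\alpha^2
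\end{equation}
at most, where $C_R$ and $C_T$ measure the errors of the two primitives. The shift governs their complexity bounds, because their algorithm raises $\rho$ until the shift is small against the predicted decrease.

Formula \eqref{eq:DGM} treats any departure from the exponential map and parallel transport as a loss. However, the primitives are ours to choose, and the exponential map only straightens geodesics through $x$. Another retraction could treat the remaining geodesics better. It might even make \eqref{eq:prox} convex, in which case no shift would be needed. We therefore ask the following.
\begin{center}
\fbox{\parbox{0.88\textwidth}{\centering\itshape What is the smallest shift that any retraction and transporter can achieve? Can a well-designed retraction make the proximal subproblem convex?}}
\end{center}
We determine the best dimension-free shift up to an absolute constant. The answer to the second question is yes in each fixed dimension, and no uniformly in the dimension.

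\subsection{Contributions}
Let $n=\dim\cM$. We study cuts for \eqref{eq:prox} on a ball of radius $\alpha\le\min\{K^{-1/2},2G/\rho\}$. The case $\rho=0$ corresponds to affine cuts of $f\circ R_x$ itself.

\begin{enumerate}[leftmargin=.5cm]
\item[] (\textbf{The optimal shift}) The smallest shift that can be guaranteed in all dimensions is, up to absolute constants,
\begin{equation}\label{eq:kstar}
\kappa_\ast(\alpha,\rho):=\frac{K^2G^2\alpha^4}{\rho+KG\alpha}.
\end{equation}
This equals $KG\alpha^3$ when $\rho=0$. At $\alpha=2G/\rho$ it has order $K^2G^6/\rho^5$, whereas \eqref{eq:DGM} decays like $\rho^{-2}$. The upper bound (Theorem~\ref{thm:upper}) follows quickly from classical comparison estimates. Our main result is the lower bound (Theorem~\ref{thm:lower}). It holds for every transporter and every retraction with relative error at most $1/2$, including those tailored to the manifold.

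\item[] (\textbf{The price of a convex subproblem}) Every $\cM$ carries a retraction that makes \eqref{eq:prox} convex on the ball of radius $2G/\rho$ once $\rho\gtrsim n^{1/4}G\sqrt K$. On some manifolds, no retraction does so unless $\rho\gtrsim n^{1/8}G\sqrt K$ (Theorem~\ref{thm:convex}). The threshold is thus polynomial in $n$; we do not determine its exponent. The exponential map has no finite threshold, even on surfaces (Proposition~\ref{prop:exp}).

\item[] (\textbf{No dimension-free coordinates}) There are Hadamard manifolds with curvature in $[-1,-1/2]$ on which every chart of radius about $n^{-1/8}$ around a certain point has Christoffel symbols of operator norm $\gtrsim n^{1/8}$ (Corollary~\ref{cor:charts}).
\end{enumerate}

\subsection{Related Work}
\paragraph{Cuts on manifolds.}
Riemannian bundle methods were introduced in \cite{HNP,BHJ}, and \cite{DGM} gave complexity bounds with inexact primitives. The curvature correction of \cite{BHJ}, which builds on \cite{AOBL}, has order $KG\alpha^3$ on a small domain of diameter $\alpha$. Estimates of the type behind our upper bound appear in \cite{Karcher,SFF}. Spending part of the proximal term on convexification is the idea of redistributed bundle methods \cite{HS}. We know of no earlier lower bound on the shift that ranges over all primitives. The recent oracle lower bounds \cite{Cris26,Wu26} count queries in hyperbolic space, which is a different question.

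\paragraph{Regularity of pullbacks.}
Convexity or smoothness of $f\circ R_x$ is often taken as a hypothesis \cite{HW}. For $R_x=\exp_x$, second derivative bounds go back to \cite{Kaul}, and explicit dimension-free versions were proved in \cite{CB,LC}. They require a bound on the covariant derivative of the curvature tensor. Corollary~\ref{cor:charts} shows that no change of retraction gives dimension-free bounds from sectional curvature alone.

\paragraph{Coordinates under curvature bounds.}
Normal coordinates are known to lose derivatives \cite{DK}. The almost linear and harmonic coordinates of Jost and Karcher \cite{JK} avoid this loss, with constants that depend on the dimension; see also \cite{AC}. The positive half of Theorem~\ref{thm:convex} is an averaged form of their almost linear coordinates. To our knowledge, it was not known that the dimension must enter when derivatives are measured in operator norm.

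\paragraph{High-dimensional analysis.}
Our construction draws on two known phenomena. Smoothing in Hilbert space has limits, which averaging over coordinates can detect \cite{NS,Wells}. Also, large flat sets fit inside a unit ball with dimension-free extrinsic curvature, as in Schoenberg's Gaussian embedding \cite{Sch} and Gromov's tori \cite{Gromov}. We reduce the ambient dimension by a random projection, as in \cite{BW}. The new step turns these phenomena into a Riemannian metric of bounded curvature.

\medskip
\noindent\textbf{Outline.} Section~\ref{sec:prelim} fixes notation and quotes the tools we use. Section~\ref{sec:results} defines the shift and states the results, which are proved in Section~\ref{sec:proofs}. Three supporting arguments are placed in the appendices.

\section{Preliminaries}\label{sec:prelim}
The letters $c$ and $C$, and the constants in $O(\cdot)$, are positive and absolute. In particular, they never depend on a dimension. Multilinear maps carry the operator norm, that is, the supremum over unit arguments.

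\subsection{Riemannian Geometry}
We write $\dM$ for the distance, $\ParT{x}{z}$ for parallel transport along the geodesic from $z$ to $x$, and $\midp(z,z')$ for the geodesic midpoint. Closed balls in $\cM$ and $T_x\cM$ are denoted by $B_\cM(x,\alpha)$ and $B_x(\alpha)$. A \emph{retraction} is a smooth family $R_x\colon T_x\cM\to\cM$ with $R_x(0)=x$ and $DR_x(0)=I$. A \emph{transporter} is any family of maps $\VecT{x}{z}\colon T_z\cM\to T_x\cM$. The second derivative $\nabla\dd R_x(v)[h,h]$ is the covariant acceleration of $t\mapsto R_x(v+th)$ at $t=0$.

We use the following standard facts about Hadamard manifolds with curvature in $[-K,0]$ \cite{BH,Petersen}. Balls are $g$-convex, the distance to a closed $g$-convex set is $g$-convex, and $\log_x$ is $1$-Lipschitz. The curvature tensor has norm at most $CK$, by polarization. At distance $s$ from $p$, the Hessian of $\frac12\dM^2(\cdot,p)$ has eigenvalues between $1$ and $s\sqrt K\coth(s\sqrt K)\le1+Ks^2/3$. A $G$-Lipschitz $g$-convex function has a subgradient $g\in\partial f(z)$ at each $z$, and then $\norm g\le G$ and $f(y)\ge f(z)+\ip{g,\log_zy}$ for all $y$.

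The next estimate is classical in nature \cite{Karcher,SFF}. Appendix~\ref{app:comparison} proves the form we need.
\begin{lemma}\label{lem:comparison}
Let $K\beta^2\le4$ and $u,v\in B_x(\beta)$, and put $z=\exp_xu$ and $y=\exp_xv$. Then
\[
\norm{\ParT{x}{z}\log_zy-(v-u)}\le CK\beta^2\norm{v-u}.
\]
In particular, letting $v\to u$ gives $\norm{\ParT{x}{z}\circ D\exp_x(u)-I}\le CK\beta^2$.
\end{lemma}

We compute curvature with moving frames. Let $E$ be a smooth field of invertible matrices on an open subset of $\RR^n$, and consider the metric in which a vector $a$ at $z$ has length $\norm{E(z)a}$. For constant vectors $a,b$, put $\Theta(a,b)=(D_aE)b-(D_bE)a$. The Levi-Civita connection is $E\nabla_aY=D_a(EY)+\omega(a)EY$, where the skew matrix $\omega(a)$ is given by
\begin{equation}\label{eq:cartan}
-2\ip{\omega(a)b,b'}=\ip{\Theta(a,E^{-1}b),b'}-\ip{\Theta(E^{-1}b,E^{-1}b'),Ea}+\ip{\Theta(E^{-1}b',a),b}.
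\end{equation}
In the orthonormal frame defined by $E$, the curvature is $\dd\omega+\omega\wedge\omega$.

\subsection{Dimension-Free Tools}
Lasry and Lions \cite{LL} showed that, for each $\lambda>0$, a bounded $1$-Lipschitz function on $\RR^n$ is within $\lambda$ of a $1$-Lipschitz function whose gradient is $C/\lambda$-Lipschitz. Applying this to a truncated distance function, mollifying, and composing with a cutoff on $\RR$ gives the following.
\begin{lemma}\label{lem:cutoff}
Let $Z\subseteq\RR^n$ be compact and $\sigma>0$. There is a smooth $\psi\colon\RR^n\to[0,1]$ that equals $1$ within distance $\sigma/4$ of $Z$, vanishes beyond distance $3\sigma/4$, and satisfies $\norm{D\psi}\le C/\sigma$ and $\norm{D^2\psi}\le C/\sigma^2$.
\end{lemma}
The second tool combines Dudley's inequality with the matrix deviation inequality \cite[Section 8.1 and Theorem 9.1.1]{Ver}.
\begin{lemma}\label{lem:JL}
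Let $S$ be a bounded subset of a Euclidean space with $0\in S$, and let $\mathcal N(S,t)$ denote its covering numbers. For each $m$ there is a linear map $A$ into $\RR^m$ such that
\[
\sup_{s\in S}\big|\norm{As}-\norm s\big|\le \frac{C}{\sqrt m}\int_0^\infty\sqrt{\log\mathcal N(S,t)}\,\dd t.
\]
\end{lemma}

\section{Optimal Shifts}\label{sec:results}
\subsection{Cuts and the convexity defect}
Fix $K,G,\alpha>0$ and $\rho\ge0$.
\begin{definition}
A number $\kappa$ is a \emph{valid shift} for $(R_x,\mathcal T)$ if
\begin{equation}\label{eq:cut}
f(R_x(v))\ge f(z)+\ip{\VecT{x}{z}g,\,v-u}-\frac\rho2\norm{v-u}^2-\kappa
\end{equation}
for all $G$-Lipschitz $g$-convex $f$, all $u,v\in B_x(\alpha)$, and all $g\in\partial f(z)$, where $z=R_x(u)$.
\end{definition}
Adding $\frac\rho2\norm v^2$ to both sides turns \eqref{eq:cut} into an affine cut for the subproblem:
\begin{equation}\label{eq:affine}
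F(v)\ge F(u)+\ip{\VecT{x}{z}g+\rho u,\,v-u}-\kappa .
\end{equation}
Our lower bound concerns a quantity in which the transporter does not appear.
\begin{definition}
The \emph{convexity defect} of $R_x$ is
\[
\cD(R_x;\alpha,\rho):=\sup\big\{F((1-t)v+tw)-(1-t)F(v)-tF(w)\big\},
\]
where the supremum runs over $G$-Lipschitz $g$-convex $f$, points $v,w\in B_x(\alpha)$, and $t\in[0,1]$.
\end{definition}
The defect vanishes exactly when every subproblem is convex on $B_x(\alpha)$. Take $u=(1-t)v+tw$ in \eqref{eq:affine} and average the inequalities at $v$ and $w$. This shows that, whatever the transporter,
\begin{equation}\label{eq:shiftdefect}
\kappa\ge\cD(R_x;\alpha,\rho)\qquad\text{for every valid shift }\kappa.
\end{equation}
The cuts of \cite{DGM} have $f(\exp_xv)$ on the left of \eqref{eq:cut}. Lower bounds carry over to that variant. Indeed, choosing $u=v$ and $f=G\dM(\cdot,\exp_xv)$ in it gives $G\dM(R_x(v),\exp_xv)\le\kappa$, so $2\kappa$ is valid in our sense.

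A retraction that barely moves makes every pullback nearly constant. We exclude this as follows.
\begin{assumption}[\textbf{Relative error}]\label{ass:rel}
The map $R_x\colon B_x(\alpha)\to\cM$ is continuous, and $\norm{\log_xR_x(v)-v}\le\frac12\norm v$ for all $v\in B_x(\alpha)$.
\end{assumption}
The bound $\dM(R_x(v),\exp_xv)\le C_R\norm v^2$ used in \cite{DGM} implies Assumption~\ref{ass:rel} whenever $C_R\alpha\le1/2$.

\subsection{Guarantees}
\textbf{Dimension-free shifts.} We begin with the upper bound, which tolerates inexact primitives.
\begin{theorem}\label{thm:upper}
Let $\cM$ be a Hadamard manifold with curvature in $[-K,0]$, and let $K\alpha^2\le1$ and $\nu\in[0,1]$. Suppose $v\mapsto\log_xR_x(v)-v$ is $\nu$-Lipschitz on $B_x(\alpha)$, and $\norm{\VecT{x}{z}g-\ParT{x}{z}g}\le\nu\norm g$ for all $z\in R_x(B_x(\alpha))$ and $g\in T_z\cM$. Then, with $\delta=\nu+K\alpha^2$, the shift
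\[
\kappa=C\,\frac{\delta^2G^2\alpha}{\rho\alpha+\delta G}
\]
is valid. In particular, $C\kappa_\ast(\alpha,\rho)$ is valid whenever $\nu\le K\alpha^2$, which includes the exponential map with parallel transport.
\end{theorem}

In high dimension, no choice of primitives improves on this.
\begin{theorem}\label{thm:lower}
Let $K\alpha^2\le1$, $0\le\rho\le2G/\alpha$, and
\[
n\ge C\Big(1+\frac{\rho}{KG\alpha}\Big)^4 .
\]
There are an $n$-dimensional Hadamard manifold $\cM$ with curvature in $[-K,-K/2]$ and a point $x\in\cM$ such that every $R_x$ satisfying Assumption~\ref{ass:rel} has
\[
\cD(R_x;\alpha,\rho)\ge c\,\kappa_\ast(\alpha,\rho).
\]
Hence every valid shift, for every transporter, is at least $c\,\kappa_\ast(\alpha,\rho)$.
\end{theorem}

To put these sizes in context, the analysis of \cite{DGM} compares the shift with a guaranteed proximal gap of order $\varepsilon^2/(\rho D^2)$. Here $\varepsilon$ is the target accuracy and $D$ bounds the distance to the minimizers. The shift \eqref{eq:DGM} falls below this gap when $\rho$ has order $\varepsilon^{-2}$. The optimal shift does so when $\rho$ has order $G\sqrt{K}\,(GD/\varepsilon)^{1/2}$. This comparison concerns the models only, and we claim no new oracle complexity bound.

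\medskip
\noindent\textbf{Convex subproblems.} Say that $R_x$ is \emph{$\rho$-convexifying} if $\cD(R_x;2G/\rho,\rho)=0$. This property persists when $\rho$ increases. Assumption~\ref{ass:rel} is not imposed in the remaining results.
\begin{theorem}\label{thm:convex}
The following hold.
\begin{enumerate}[label=(\roman*)]
\item Every $n$-dimensional Hadamard manifold with curvature in $[-K,0]$ has a retraction such that each $R_x$ is a global diffeomorphism and is $\rho$-convexifying for all $\rho\ge Cn^{1/4}G\sqrt K$. For such $\rho$ and $\alpha=2G/\rho$, the shift $\kappa=0$ is valid with $\VecT{x}{R_x(u)}=DR_x(u)^*$.
\item For every $n\ge C$, there are an $n$-dimensional Hadamard manifold with curvature in $[-K,-K/2]$ and a point $x$ at which no retraction is $\rho$-convexifying for any $0<\rho\le cn^{1/8}G\sqrt K$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:charts}
Take $\cM$, $x$, and $c$ from Theorem~\ref{thm:convex}(ii), and let $\Lambda=cn^{1/8}\sqrt K$. Every $C^2$ map $R_x\colon B_x(2/\Lambda)\to\cM$ with $R_x(0)=x$ and $DR_x(0)=I$ satisfies $\sup\norm{\nabla\dd R_x}>\Lambda$.
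\end{corollary}
When $R_x$ is the inverse of a chart, $\nabla\dd R_x=DR_x\circ\Gamma$, where $\Gamma$ is the bilinear map formed by the Christoffel symbols. The corollary therefore applies to every chart that is orthonormal at its center.

The exponential map is optimal among dimension-free choices, but it cannot serve in Theorem~\ref{thm:convex}(i). Appendix~\ref{app:exp} proves the following.
\begin{proposition}\label{prop:exp}
For all $K,G,\rho>0$, there are a Hadamard surface with curvature in $[-K,0]$ and a point $x$ at which $\exp_x$ is not $\rho$-convexifying.
\end{proposition}
This corrects a remark in \cite[Section 3.1]{DGM}, where \eqref{eq:prox} with $R_x=\exp_x$ is described as convex. Their algorithm is unaffected, since it only minimizes convex models.

\section{Proofs}\label{sec:proofs}
\subsection{Key Lemmas and Proof Strategy}
Most of the work goes into Theorem~\ref{thm:lower}. For an integer $N\ge1$, set
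\[
r:=N^{-1/4}\qquad\text{and}\qquad Q:=\{-r,0,r\}^N .
\]
Given $\xi\in Q$ and an index $i$, let $\xi^+,\xi^0,\xi^-$ be the points obtained by setting the $i$th coordinate to $r,0,-r$. For a vector-valued function $Y$ on $Q$, define the second difference
\[
\delta_iY(\xi):=\tfrac12\big(Y(\xi^+)+Y(\xi^-)\big)-Y(\xi^0).
\]
The argument has four parts.

\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item \textbf{A small defect forces segments to map close to geodesics.}
\begin{lemma}\label{lem:geodesic}
Let $v,w\in B_x(\alpha)$, and let $\gamma\colon[0,1]\to\cM$ be the geodesic from $R_x(v)$ to $R_x(w)$. For $t\in[0,1]$,
\[
\dM\big(R_x((1-t)v+tw),\gamma(t)\big)\le\frac3G\Big(\cD(R_x;\alpha,\rho)+\frac\rho2\,t(1-t)\norm{v-w}^2\Big).
\]
\end{lemma}

\item \textbf{The grid $Q$, of diameter $2N^{1/4}$, folds smoothly into a bounded ball.}
\begin{lemma}[Folding]\label{lem:fold}
There is an absolute constant $\sigma\in(0,1/8)$ with the following property. Let $m\ge CN$, and let $U$ be the closed $1$-neighborhood of $Q$. There are a smooth map $\iota\colon\RR^N\to\RR^m$, and a smooth map $\Pi\colon\Omega\to\RR^N$ on the open $\sigma$-neighborhood $\Omega$ of $\iota(Q)$, such that $\Pi\circ\iota$ is the identity on $Q$ and
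\[
\tfrac12\le\norm\iota\le2,\quad \norm{D\iota},\norm{D^2\iota}\le C\ \text{ on }U,\qquad \norm{D^j\Pi}\le C\ \text{ on }\Omega\quad(j=1,2,3).
\]
\end{lemma}

\item \textbf{Curvature of size $k$ can displace all midpoints of the folded grid by order $kr$.}
\begin{lemma}[Hard manifold]\label{lem:hard}
There are absolute constants $a_0,c_0\in(0,1)$ and $C_0$ with the following property. Let $0<k\le r\le c_0$ and $n\ge C_0N$. The ball $\cM=\{z\in\RR^n:\norm z<k^{-1/2}\}$ carries a Hadamard metric with curvature in $[-5k,-3k]$ that agrees with the Euclidean inner product at $0$. Moreover, there are a map $z\colon Q\to\RR^n$ with $\norm{z(\xi)}\le2$, a vector $e_0$ of norm $10$, and unit vectors $e_1,\dots,e_N$ such that the following hold, with all norms Euclidean.
\begin{enumerate}[label=(\alph*)]
\item For all $p,q\in\cM$ we have $\norm{p-q}\le(1+Ck)\dM(p,q)$. If $\norm p,\norm q\le1000$, then also $\dM(p,q)\le(1+Ck)\norm{p-q}$.
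\item Every geodesic $\gamma\colon[0,1]\to B_\cM(0,600)$ satisfies $\gamma(t)=(1-t)\gamma(0)+t\gamma(1)+O(kt)$.
\item For all $\xi$ and $i$, we have $\norm{z(\xi^\pm)-z(\xi^0)}\le Cr$, $\norm{\delta_iz(\xi)}\le Cr^2$, and
\begin{align*}
\midp\big(z(\xi^+),z(\xi^-)\big)&=z(\xi^0)+\delta_iz(\xi)+a_0kr\,e_i+O(kr^2),\\
\midp\big(z(\xi^+)+e_0,\,z(\xi^-)+e_0\big)&=z(\xi^0)+e_0+\delta_iz(\xi)+O(kr^2).
\end{align*}
\end{enumerate}
\end{lemma}

\item \textbf{No retraction can follow $N$ such displacements at once.}
\begin{lemma}[Obstruction]\label{lem:obstruction}
There is an absolute constant $c_1\in(0,c_0]$ with the following property. Let $G=1$, $\alpha=400$, $\rho\ge0$, $0<k\le r$, and $n\ge C_0N$, and suppose that $L:=\rho+k\le c_1k/r$. Then, on the manifold of Lemma~\ref{lem:hard} with $x=0$, every $R_x$ satisfying Assumption~\ref{ass:rel} has $\cD(R_x;\alpha,\rho)>Lr^2$.
\end{lemma}
\end{enumerate}
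The hypotheses of Lemma~\ref{lem:obstruction} imply $k\le r\le c_1$ and $L\le c_1$, so Lemma~\ref{lem:hard} does apply. We prove Lemma~\ref{lem:fold} in Appendix~\ref{app:fold} and the other three lemmas here.

\subsubsection{Proof of Lemma~\ref{lem:geodesic}}
Put $y=R_x((1-t)v+tw)$, let $\ell$ be the length of $\gamma$, and write the claimed bound as $3\delta$. By the definition of the defect, every $1$-Lipschitz $g$-convex function $h$ satisfies
\[
h(y)\le(1-t)h(\gamma(0))+t\,h(\gamma(1))+\delta .
\]
Taking $h$ to be the distance to the segment $\gamma([0,1])$ gives a $t'\in[0,1]$ with $\dM(y,\gamma(t'))\le\delta$. Taking $h=\dM(\cdot,\gamma(0))$ then gives $t'\ell\le t\ell+2\delta$, and taking $h=\dM(\cdot,\gamma(1))$ gives $(1-t')\ell\le(1-t)\ell+2\delta$. Hence $|t-t'|\ell\le2\delta$, and so $\dM(y,\gamma(t))\le3\delta$.\qed

\subsubsection{Proof of Lemma~\ref{lem:hard}}
\textbf{Step 1: a potential with bounded Hessian and large gradient.}
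Write points of $\RR^n$ as $(p,y)\in\RR^m\times\RR^N$ with $m=n-N$, and let $e_1,\dots,e_N$ be the standard basis of the second factor. Take $\iota,\Pi,\Omega,\sigma$ from Lemma~\ref{lem:fold}. Set $z(\xi)=(\iota(\xi),0)$, and let $e_0$ be any vector of norm $10$. With $w(s)=-r^2\sin(s/r)$, define
\[
\Phi(\xi,y):=\sum_{i=1}^N\big(w(\xi_i+y_i)-w(\xi_i)\big),\qquad
\varphi(p,y):=\Phi(\Pi(p),y)\quad\text{on }\Omega\times\{\norm y<\sigma\}.
\]
Since $|w''|\le1$ and $|w'''|\le1/r$, we have $\norm{D^2\Phi}\le C$, $\norm{D^3\Phi}\le C/r$, and $\norm{\nabla_\xi\Phi}\le\norm y\le1$.

The other partial gradient $\nabla_y\Phi$ is large, but it does not enter $D^2\varphi$ or $D^3\varphi$. Indeed, the second and third derivatives of $(p,y)\mapsto(\Pi(p),y)$ take values in the $\xi$ factor. The chain rule therefore gives
\begin{equation}\label{eq:phi}
\norm{D^2\varphi}\le C,\qquad\norm{D^3\varphi}\le C/r .
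\end{equation}
As $\varphi(p,0)=0$ for all $p$, we also have $\nabla\varphi(z(\xi))=-r\sum_j\cos(\xi_j/r)e_j$ for $\xi\in Q$. Thus
\begin{equation}\label{eq:kink}
\delta_i(\nabla\varphi\circ z)=(1-\cos1)\,r\,e_i .
\end{equation}

\textbf{Step 2: the metric.}
Let $\psi$ be the cutoff of Lemma~\ref{lem:cutoff} for $Z=z(Q)$. Then $H:=\psi\nabla^2\varphi$ extends by zero to a smooth matrix field on $\RR^n$. It is supported in $\{1/4\le\norm z\le3\}$, and $\norm H\le C$ and $\norm{DH}\le C/r$. Let $\tau=\eta k$, where $\eta\in(0,1)$ is an absolute constant fixed below. Define
\[
E_1:=I+\tau H,\qquad\lambda(z):=\frac1{1-k\norm z^2},\qquad E:=\lambda E_1,
\]
and give $\cM$ the metric $\norm{E\,\dd z}$. Outside the support of $H$ this is the Poincar\'e metric of curvature $-4k$. Hence $\cM$ is complete, and it is simply connected.

\textbf{Step 3: curvature.}
Consider first the metric $\norm{E_1\dd z}$, and let $\Theta_1,\omega_1$ be the associated forms. Subscripts on $\psi$ and $\varphi$ will denote directional derivatives. Because $D^3\varphi$ is symmetric, it cancels from $\Theta_1$:
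\[
\ip{\Theta_1(a,b),b'}=\tau(\psi_a\varphi_{bb'}-\psi_b\varphi_{ab'}).
\]
By \eqref{eq:phi}, each of $\Theta_1$, $E_1-I$, and $E_1^{-1}-I$ has norm $O(\tau)$ and first derivative $O(\tau/r)$.

Let $\omega_0$ be the form obtained from \eqref{eq:cartan} by using $\Theta_1$ and replacing $E^{\pm1}$ by $I$. Substitution gives
\[
\ip{\omega_0(a)b,b'}=\tau(\psi_b\varphi_{ab'}-\psi_{b'}\varphi_{ab}).
\]
In $\dd\omega_0(a',a)=D_{a'}\omega_0(a)-D_a\omega_0(a')$, the third derivatives of $\varphi$ cancel again. Only products of $D^2\psi$ and $D^2\varphi$ remain, so $\dd\omega_0=O(\tau)$.

The difference $\omega_1-\omega_0$ is a sum of boundedly many terms, each containing $\Theta_1$ and at least one factor $E_1^{\pm1}-I$. Its derivative is therefore $O(\tau^2/r)$, which is $O(\tau)$ because $\tau\le r$. Finally, $\omega_1\wedge\omega_1=O(\tau^2)$. The sectional curvatures $\sec_1$ of $\norm{E_1\dd z}$ are thus $O(\tau)$.

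Now put $u=\log\lambda$. For $a,b$ orthonormal in the metric $\norm{E_1\dd z}$, the conformal change formula reads
\[
\lambda^2\sec(a,b)=\sec_1(a,b)-\Hess_1u(a,a)-\Hess_1u(b,b)+\dd u(a)^2+\dd u(b)^2-\norm{\dd u}_1^2 ,
\]
where the subscript $1$ refers to that metric. On $\{\norm z\le3\}$ we have $\dd u=O(k)$ and $D^2u=2kI+O(k^2)$. The Christoffel symbols of $\norm{E_1\dd z}$ are $O(\tau/r)=O(\eta)$. Hence $\Hess_1u(a,a)=2k+O(k^2+\eta k)$, and
\[
\sec(a,b)=-4k\,\big(1+O(k+\eta)\big).
\]
Fix $\eta$, and then take $c_0$, small enough that this lies in $[-5k,-3k]$. We may decrease $c_0$ further below. Set $a_0:=\eta(1-\cos1)$.

\textbf{Step 4: geodesics.}
Everywhere $\norm{Ea}\ge(1-Ck)\norm a$, and on $\{\norm z\le1000\}$ we have $E=I+O(k)$. This proves (a), and shows that $B_\cM(0,600)\subseteq\{\norm z\le1000\}$.

On the latter set, $\Theta=\lambda\Theta_1+\dd\lambda\wedge E_1\dd z=O(k)$, so $\omega=O(k)$ by \eqref{eq:cartan}. Let $\gamma\colon[0,1]\to B_\cM(0,600)$ be a geodesic of length $\ell$, and put $V=E(\gamma)\gamma'$. The geodesic equation is $V'=-\omega(\gamma')V$, so
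\begin{equation}\label{eq:V}
\norm V=\ell,\qquad\norm{V'}\le Ck\ell^2 .
\end{equation}
Since $\ell\le1200$, it follows that $\gamma'(t)=V(0)+O(k)$. Integrating over $[0,t]$ and over $[0,1]$ proves (b).

The first two bounds in (c) follow from those on $D\iota$ and $D^2\iota$. Let $\gamma$ be the geodesic from $z(\xi^-)$ to $z(\xi^+)$, with midpoint $\mu$. Its length is $O(r)$, so for small $c_0$ it stays in the Euclidean ball of radius $\sigma/4$ around $z(\xi^0)$. On this ball $\psi=1$, and hence
\[
E=\lambda\,DW,\qquad\text{where }W:=\mathrm{id}+\tau\nabla\varphi .
\]
Thus $(W\circ\gamma)'=V/\lambda(\gamma)$, and \eqref{eq:V} gives $(W\circ\gamma)''=O(kr^2)$. So $W(\mu)$ is within $O(kr^2)$ of the average of $W(z(\xi^\pm))$. By \eqref{eq:kink},
\[
W(\mu)-W(z(\xi^0))=\delta_iz(\xi)+a_0kr\,e_i+O(kr^2).
\]
The right side is $O(r^2)$ because $k\le r$. Since $DW=I+O(k)$ on the ball, we get $\mu-z(\xi^0)=O(r^2)$, and the left side equals $\mu-z(\xi^0)+O(kr^2)$. This is the first midpoint formula. The translated points have norm at least $8$, so $H$ vanishes near them. The same argument with $W=\mathrm{id}$ gives the second formula.\qed

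\subsubsection{Proof of Lemma~\ref{lem:obstruction}}
Write $R=R_x$, viewed as a map from the Euclidean ball of radius $400$ into $\RR^n$, and suppose that $\cD(R;400,\rho)\le Lr^2$. Recall that $k$, $r$, and $L$ are at most $c_1$. None of the constants below depends on $c_1$, provided it is small enough.

\textbf{Step 1: $R$ is nearly linear.}
By Assumption~\ref{ass:rel} and Lemma~\ref{lem:hard}(a), $R$ takes values in the $g$-convex set $B_\cM(0,600)$ and
\begin{equation}\label{eq:size}
\tfrac13\norm v\le\norm{R(v)}\le2\norm v .
\end{equation}
Lemma~\ref{lem:geodesic} and Lemma~\ref{lem:hard}(a),(b) give
\begin{equation}\label{eq:nearaffine}
R((1-t)v+tw)=(1-t)R(v)+tR(w)+O\big(L(t+r^2)\big).
\end{equation}
Let $\norm v,\norm h\le200$. The pairs $(0,v+h)$ and $(v,h)$ have the same midpoint, so \eqref{eq:nearaffine} yields $R(v+h)=R(v)+R(h)+O(L)$. Inserting this into \eqref{eq:nearaffine} with $w=v+h$ gives
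\begin{equation}\label{eq:increment}
R(v+th)=R(v)+tR(h)+O\big(L(t+r^2)\big)\qquad(\norm v,\norm h\le200,\ 0\le t\le1).
\end{equation}
For $\norm v,\norm w\le100$, write $w-v=th$ with $\norm h=200$. Since $L$ is small, \eqref{eq:size} and \eqref{eq:increment} imply
\begin{equation}\label{eq:inverse}
\norm{w-v}\le4\norm{R(w)-R(v)}+CLr^2\qquad(\norm v,\norm w\le100).
\end{equation}

\textbf{Step 2: preimages of the two grids.}
Every $p$ with $\norm p\le12$ equals $R(v)$ for some $\norm v\le25$. Indeed, $\norm{\log_xp}\le12.5$, so $v\mapsto\log_xp+v-\log_xR(v)$ maps the ball of radius $25$ continuously into itself, and Brouwer's theorem provides a fixed point. Choose vectors of norm at most $25$ with
\[
R(v(\xi))=z(\xi),\qquad R(\bar v(\xi))=z(\xi)+e_0,\qquad R(h_i)=e_i\quad(0\le i\le N).
\]
By \eqref{eq:size}, $\norm{h_i}\ge1/2$. Define $Y(\xi):=v(\xi)+h_0-\bar v(\xi)$. By \eqref{eq:increment} we have $R(v(\xi)+h_0)=R(\bar v(\xi))+O(L)$, so \eqref{eq:inverse} gives
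\begin{equation}\label{eq:small}
\norm{Y(\xi)}\le CL\qquad\text{for all }\xi\in Q.
\end{equation}

\textbf{Step 3: second differences of $Y$.}
Fix $\xi$ and $i\ge1$. Abbreviate $v^0=v(\xi^0)$ and $\bar v^0=\bar v(\xi^0)$, and drop the argument $\xi$ from second differences. By \eqref{eq:inverse} and Lemma~\ref{lem:hard}(c), both $v(\xi^+)-v(\xi^-)$ and $\bar v(\xi^+)-\bar v(\xi^-)$ are $O(r)$. The averages of these two pairs are $v^0+\delta_iv$ and $\bar v^0+\delta_i\bar v$. Lemma~\ref{lem:geodesic} with $t=1/2$ and Lemma~\ref{lem:hard}(c) now give
\begin{align}
R(v^0+\delta_iv)-R(v^0)&=\delta_iz+a_0kr\,e_i+O(Lr^2),\label{eq:first}\\
R(\bar v^0+\delta_i\bar v)-R(\bar v^0)&=\delta_iz+O(Lr^2).\label{eq:second}
\end{align}
By \eqref{eq:second} and \eqref{eq:inverse}, we can write $\delta_i\bar v=th$ with $\norm h=1$ and $0\le t\le Cr^2\le1$. Applying \eqref{eq:increment} at both $\bar v^0$ and $v^0$ moves \eqref{eq:second} to the other grid:
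\[
R(v^0+\delta_i\bar v)-R(v^0)=\delta_iz+O(Lr^2).
\]
Apply \eqref{eq:increment} once more, with direction $h_i$ and $t=a_0kr\le r^2$, to get
\[
R(v^0+\delta_i\bar v+a_0kr\,h_i)-R(v^0)=\delta_iz+a_0kr\,e_i+O(Lr^2).
\]
Comparing with \eqref{eq:first} and using \eqref{eq:inverse}, we conclude that
\begin{equation}\label{eq:secondY}
\delta_iY(\xi)=\delta_iv-\delta_i\bar v=a_0kr\,h_i+O(Lr^2).
\end{equation}
The main term does not depend on $\xi$.

\textbf{Step 4: averaging.}
Let $\xi$ have independent coordinates, equal to $0$ with probability $1/2$ and to each of $\pm r$ with probability $1/4$. Put $\chi_i=1$ if $\xi_i\ne0$, and $\chi_i=-1$ otherwise. The $\chi_i$ are independent uniform signs, hence orthonormal. Conditioning on the other coordinates shows that $\EE[\chi_iY]=\frac12\EE[\delta_iY]$. By Bessel's inequality and \eqref{eq:small},
\[
\sum_{i=1}^N\norm{\EE[\chi_iY]}^2\le\EE\norm Y^2\le CL^2 .
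\]
Some index $i$ therefore has $\norm{\EE[\delta_iY]}\le CL/\sqrt N=CLr^2$. By \eqref{eq:secondY}, this gives $a_0kr/2\le CLr^2\le Cc_1kr$, which is false for small $c_1$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}
Let $z=R_x(u)$ and $y=R_x(v)$. The vectors $\log_xz$ and $\log_xy$ lie in $B_x(2\alpha)$, and $\log_xy-\log_xz$ is within $\nu\norm{v-u}$ of $v-u$. Lemma~\ref{lem:comparison} then gives $\norm{\ParT{x}{z}\log_zy-(v-u)}\le C\delta\norm{v-u}$. By the subgradient inequality and the bound on the transporter,
\[
f(y)\ge f(z)+\ip{\ParT{x}{z}g,\ParT{x}{z}\log_zy}\ge f(z)+\ip{\VecT{x}{z}g,v-u}-C\delta G\norm{v-u}.
\]
Hence \eqref{eq:cut} holds with
\[
\kappa=\max_{0\le s\le2\alpha}\Big\{C\delta Gs-\frac\rho2s^2\Big\}\le\min\Big\{2C\delta G\alpha,\ \frac{C^2\delta^2G^2}{2\rho}\Big\}\le C'\frac{\delta^2G^2\alpha}{\rho\alpha+\delta G}.
\]
If $\nu\le K\alpha^2$, then $K\alpha^2\le\delta\le2K\alpha^2$, and the right side is at most $4C'\kappa_\ast(\alpha,\rho)$.\qed

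\subsection{Proof of Theorem~\ref{thm:lower}}
Let $\ell=c_2\alpha$ for a small absolute constant $c_2\le1/400$. Measure lengths in units of $\ell$ and function values in units of $G\ell$. The Lipschitz constant becomes $1$, the proximal parameter becomes $\rho\ell/G$, and the curvature bound becomes $K\ell^2$. Set
\[
k:=\frac{K\ell^2}5,\qquad L:=\frac{\rho\ell}G+k,\qquad N:=\Big\lceil\Big(\frac L{c_1k}\Big)^4\Big\rceil .
\]
Since $\rho\alpha\le2G$ and $K\alpha^2\le1$, we can choose $c_2$ so that $L\le c_1/2$. Then
\[
k\le\frac{c_1k}{2L}\le r\le\frac{c_1k}L .
\]
Moreover $L/k\le C(1+\rho/(KG\alpha))$, so the hypothesis on $n$ gives $n\ge C_0N$.

Take the manifold of Lemma~\ref{lem:hard}. In the original units its curvature lies in $[-K,-3K/5]$. Restricting $R_x$ to the ball of radius $400\ell\le\alpha$ preserves Assumption~\ref{ass:rel} and does not increase the defect. Lemma~\ref{lem:obstruction} therefore yields
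\[
\cD(R_x;\alpha,\rho)>G\ell\cdot Lr^2\ge G\ell\,\frac{c_1^2k^2}{4L}\ge c\,\frac{K^2G^2\alpha^4}{\rho+KG\alpha}.
\]
The claim about shifts follows from \eqref{eq:shiftdefect}.\qed

\subsection{Proofs of Theorem~\ref{thm:convex} and Corollary~\ref{cor:charts}}
We first record a sufficient condition for convexity.
\begin{lemma}\label{lem:accel}
If $R_x$ is $C^2$ and $\norm{\nabla\dd R_x}\le\rho/G$ on $B_x(\alpha)$, then $\cD(R_x;\alpha,\rho)=0$. Moreover, \eqref{eq:cut} holds with $\kappa=0$ and $DR_x(u)^*g$ in place of $\VecT{x}{z}g$.
\end{lemma}
\begin{proof}
Let $h=v-u$ and $\gamma(t)=R_x(u+th)$. For $t_0\in[0,1]$ and $g\in\partial f(\gamma(t_0))$, the function
\[
t\mapsto f(\gamma(t_0))+\ip{g,\log_{\gamma(t_0)}\gamma(t)}+\tfrac\rho2\norm{u+th}^2
\]
is a $C^2$ minorant of $t\mapsto F(u+th)$ that touches it at $t_0$. Its second derivative at $t_0$ is $\ip{g,\nabla\dd R_x[h,h]}+\rho\norm h^2\ge0$. A continuous function with such a minorant at every point is convex. Comparing right derivatives at $t_0=0$ gives \eqref{eq:affine} with $\kappa=0$.
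\end{proof}

\noindent\textbf{Part (i).} Rescale so that $K=1$, and let $s=c_3n^{-1/4}$ for a small absolute constant $c_3$. Following the idea of \cite{JK}, we build coordinates from squared distances. With $\theta$ uniform on the unit sphere of $T_x\cM$, define
\[
X_x(y):=-\frac ns\,\EE\big[q_\theta(y)\,\theta\big]\in T_x\cM,\qquad q_\theta(y):=\tfrac12\dM^2(y,\exp_x(s\theta)).
\]
This is smooth in $(x,y)$. We have $X_x(x)=0$, and $DX_x(x)=I$ because $q_\theta$ has gradient $-s\theta$ at $x$. Let $y\in B_\cM(x,s)$, and let $a,b\in T_y\cM$ and $e\in T_x\cM$ be unit vectors. Since $\EE\theta=0$ and $\EE|\ip{\theta,e}|\le n^{-1/2}$,
\begin{equation}\label{eq:hessX}
|\ip{\nabla\dd X_x[a,b],e}|=\frac ns\Big|\EE\big[(\Hess q_\theta(a,b)-\ip{a,b})\ip{\theta,e}\big]\Big|\le\frac ns\cdot\frac{4s^2}3\cdot\frac1{\sqrt n}\le2\sqrt n\,s .
\end{equation}
Integrating \eqref{eq:hessX} along radial geodesics and using Lemma~\ref{lem:comparison}, we find that $A_x:=X_x\circ\exp_x-\mathrm{id}$ satisfies $A_x(0)=0$, $DA_x(0)=0$, and $\norm{DA_x}\le C\sqrt n\,s^2=Cc_3^2$ on $B_x(s)$.

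Let $\chi$ be a smooth radial cutoff that equals $1$ on $B_x(s/2)$, vanishes outside $B_x(s)$, and has $\norm{D\chi}\le C/s$. For small $c_3$, the map $\chi A_x$ is $\frac12$-Lipschitz, so $\mathrm{id}+\chi A_x$ is a diffeomorphism of $T_x\cM$ with a $2$-Lipschitz inverse. Therefore
\[
R_x:=\exp_x\circ(\mathrm{id}+\chi A_x)^{-1}
\]
defines a retraction, and each $R_x$ is a global diffeomorphism. On $B_x(s/5)$ we have $X_x\circ R_x=\mathrm{id}$ and $\norm{DR_x}\le C$. Differentiating twice gives $\nabla\dd R_x=-DR_x\circ\nabla\dd X_x[DR_x\,\cdot,DR_x\,\cdot]$, whose norm is at most $Cn^{1/4}$ by \eqref{eq:hessX}. If $\rho\ge C'n^{1/4}G$ with $C'$ large, then $2G/\rho\le s/5$ and Lemma~\ref{lem:accel} applies.

\medskip
\noindent\textbf{Part (ii).} It suffices to treat $\rho=cn^{1/8}G\sqrt K$. Let $\alpha=G/(3\rho)$, so that
\[
K\alpha^2=\frac1{9c^2n^{1/4}}\qquad\text{and}\qquad\frac\rho{KG\alpha}=3c^2n^{1/4}.
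\]
For small $c$ and then large $n$, the hypotheses of Theorem~\ref{thm:lower} hold. Take $\cM$ and $x$ from that theorem, and suppose $R_x$ is $\rho$-convexifying. For $v\in B_x(\alpha)$, apply Lemma~\ref{lem:geodesic} to the segment from $0$ to $v$. As $\log_x$ is $1$-Lipschitz,
\[
\norm{\log_xR_x(tv)-t\log_xR_x(v)}\le\frac{3\rho}{2G}\,t\norm v^2 .
\]
Divide by $t$ and let $t\to0$. Since $DR_x(0)=I$, we obtain $\norm{v-\log_xR_x(v)}\le\frac{3\rho}{2G}\norm v^2\le\frac12\norm v$. So Assumption~\ref{ass:rel} holds, and Theorem~\ref{thm:lower} gives $\cD(R_x;\alpha,\rho)>0$. This is a contradiction.

\medskip
\noindent\textbf{Corollary~\ref{cor:charts}.} The proof of part (ii) used only that $R_x$ is continuous on $B_x(2G/\rho)$, with $R_x(0)=x$ and $DR_x(0)=I$. If $\norm{\nabla\dd R_x}\le\Lambda$ on $B_x(2/\Lambda)$, then $R_x$ would be $G\Lambda$-convexifying by Lemma~\ref{lem:accel}, which we have just excluded.\qed

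\appendix
\section{Proof of Lemma~\ref{lem:comparison}}\label{app:comparison}
Let $\gamma\colon[0,1]\to B_\cM(x,\beta)$ be the geodesic from $z$ to $y$, of length $\ell\le2\beta$. Put $w(t)=\log_x\gamma(t)$ and $V(t)=\ParT{x}{\gamma(t)}\gamma'(t)$, and consider the surface $\Sigma(s,t)=\exp_x(sw(t))$.

For fixed $t$, the Jacobi field $J=\partial_t\Sigma$ has $J(0)=0$, $D_sJ(0)=w'(t)$, and $J(1)=\gamma'(t)$. Its norm is convex in $s$ because the curvature is nonpositive, so $\norm J\le\ell$. The Jacobi equation gives $\norm{D_s^2J}\le CK\beta^2\ell$. Integrating twice in a parallel frame yields
\[
\norm{V(t)-w'(t)}\le CK\beta^2\ell .
\]
Next, extend a unit vector $e\in T_x\cM$ to a field $e(s,t)$ that is parallel in $s$. Then $D_te(0,t)=0$, and $\norm{D_sD_te}\le CK\beta\ell$ by the definition of curvature. Hence
\[
|\ip{V'(t),e}|=|\ip{\gamma'(t),D_te(1,t)}|\le CK\beta\ell^2\le 2CK\beta^2\ell .
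\]
Together these bounds give $\norm{V(0)-w'(t)}\le CK\beta^2\ell$ for all $t$. Now integrate in $t$, using $V(0)=\ParT{x}{z}\log_zy$ and $\int_0^1w'=v-u$. Finally, $\ell\le C\norm{v-u}$ by Rauch's comparison theorem, since $K\beta^2\le4$.\qed

\section{Proof of Lemma~\ref{lem:fold}}\label{app:fold}
Let $\zeta$ be a standard Gaussian vector in $\RR^N$, and view the square-integrable complex functions of $\zeta$ as a real Hilbert space. The smooth map $\iota_0(\xi)=e^{\mathrm i\ip{\zeta,\xi}}$ satisfies $\ip{\iota_0(\xi),\iota_0(\xi')}=e^{-\norm{\xi-\xi'}^2/2}$. Consequently,
\[
\norm{\iota_0}=1,\qquad\norm{D\iota_0[a]}=\norm a,\qquad\norm{\iota_0(\xi)-\iota_0(\xi')}\ge\tfrac12\min\{\norm{\xi-\xi'},1\}.
\]
For unit vectors $a_1,\dots,a_j$, H\"older's inequality gives $\norm{D^j\iota_0[a_1,\dots,a_j]}^2=\EE\prod_l\ip{\zeta,a_l}^2\le(2j-1)!!$.

\textbf{Reducing the dimension.} Consider the compact set
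\[
S=\{D^j\iota_0(\xi)[a_1,\dots,a_j]:0\le j\le4,\ \xi\in U,\ \norm{a_l}\le1\}\cup\{\iota_0(\xi)-\iota_0(\xi'):\xi,\xi'\in U\}.
\]
It contains $0$ and lies in a ball of radius $C$. Since $U$ is a union of $3^N$ unit balls, $S$ is a union of at most $C^N$ images, under $C$-Lipschitz maps, of products of at most five unit balls of $\RR^N$. Thus $\mathcal N(S,t)\le(C/t)^{5N}$ for $t\le1$, and the integral in Lemma~\ref{lem:JL} is at most $C\sqrt N$.

Let $\sigma\in(0,1/8)$. By compactness, some finite-rank orthogonal projection changes the norm of each element of $S$ by at most $\sigma/2$, and it does not increase covering numbers. Follow it by the map of Lemma~\ref{lem:JL}. For $m\ge CN/\sigma^2$, we obtain a bounded linear map $A$ into $\RR^m$ with $|\norm{As}-\norm s|\le\sigma$ on $S$. On $U$, the map $\iota:=A\iota_0$ then satisfies $\frac12\le\norm\iota\le2$ and
\begin{equation}\label{eq:iota}
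\norm{D\iota[a]}\ge\tfrac12\norm a,\qquad\norm{D^j\iota}\le C\ \ (j\le4),\qquad\norm{\iota(\xi)-\iota(\xi')}\ge\tfrac12\min\{\norm{\xi-\xi'},1\}-\sigma,
\end{equation}
where $C$ does not depend on $\sigma$.

\textbf{The nearest-point map.} Let $q\in Q$ and $\norm{p-\iota(q)}<\sigma$, and minimize $\frac12\norm{\iota(\xi)-p}^2$ over $\xi\in U$. Any minimizer has $\norm{\iota(\xi)-\iota(q)}<2\sigma$, so by \eqref{eq:iota} it lies in the open ball of radius $6\sigma$ around $q$. On this ball $\norm{\iota(\xi)-p}\le C\sigma$, and the Hessian of the objective satisfies
\[
D\iota^\top D\iota+\ip{\iota-p,D^2\iota}\succeq\big(\tfrac14-C\sigma\big)I .
\]
Fix $\sigma$ so that the right side is at least $I/8$. The minimizer is then unique, and we call it $\Pi(p)$. Its definition does not involve $q$, and clearly $\Pi(\iota(q))=q$.

Within the ball, $\Pi(p)$ is the only zero of $\Psi(\xi,p):=D\iota(\xi)^\top(\iota(\xi)-p)$. The implicit function theorem shows that $\Pi$ is smooth. By \eqref{eq:iota}, the derivatives of $\Psi$ up to order three are bounded by $C$, and $\norm{(\partial_\xi\Psi)^{-1}}\le8$. Differentiating $\Psi(\Pi(p),p)=0$ once, twice, and three times gives $\norm{D^j\Pi}\le C$ for $j=1,2,3$.\qed

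\section{Proof of Proposition~\ref{prop:exp}}\label{app:exp}
Let $s_0=G/\rho$. Choose a smooth $b\colon[0,\infty)\to[0,\infty)$ that vanishes near $0$ and satisfies $0\le b''(s)\le Ks/3$ and $b(s_0)>0$. For a positive integer $j$, equip the plane with the metric
\[
\dd s^2+J^2\dd\theta^2,\qquad J(s,\theta)=s+b(s)(2+\sin j\theta),
\]
in polar coordinates $(s,\theta)$. It is smooth and complete, and its curvature $-J_{ss}/J$ lies in $[-K,0]$. The exponential map at the origin $x$ is the identity in Cartesian coordinates.

Consider $\gamma(t)=\exp_x\big((s_0,t)\big)$, with the argument in Cartesian coordinates. At $t=0$ it has $s'=0$, $\theta=0$, $\theta'=1/s_0$, and $\theta''=0$. The angular component of its covariant acceleration $A$ therefore has length $J_\theta\,\theta'^2=j\,b(s_0)/s_0^2$.

In normal coordinates at $\gamma(0)$, one sees that $\midp(\gamma(-t),\gamma(t))$ is at distance $\frac12\norm At^2+o(t^2)$ from $\gamma(0)$. If $\exp_x$ were $\rho$-convexifying, Lemma~\ref{lem:geodesic} would bound this distance by $3\rho t^2/(2G)$, so that $\norm A\le3\rho/G$. This fails for large $j$.\qed

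\end{document}
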